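\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}

\title{Universal Polar Decoding\\ without the Information Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study mismatched successive cancellation decoders that are not told
the information set. For a one-sided class of finite-output binary
channels with a common symmetry, one such decoder achieves any given rate
below the compound capacity, with only the encoder knowing the channel.
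It shifts each decision threshold in proportion to the square root of the
row weight. For bounded metrics with nonnegative generalized mutual
information, we also prove a dichotomy. The largest genie-aided
log-likelihood ratio of the wrong sign in a block of length $N$ is either
$O(\log N)$, or $\sqrt N$ up to logarithmic factors. The second case
occurs exactly when the fraction of good indices exceeds the generalized
mutual information. A threshold common to all indices then achieves
exactly half of that fraction.
\end{abstract}

\section{Introduction}
The successive cancellation decoder (SCD) of Ar{\i}kan's polar codes
\cite{arikan} depends on the channel in two ways. It needs a metric, from
which it computes the log-likelihood ratios (LLRs) of the synthetic
channels. It also needs the information set, which says where to follow
these ratios and where to overrule them with a frozen value.
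Alsan \cite{source} removed the first dependence for the one-sided classes
of Abbe and Zheng \cite{abbe}. If $V$ is the channel of least capacity in
such a class of symmetric binary discrete memoryless channels (B-DMCs),
then the metric of $V$ supports the rate $I(V)$ over every channel $W$ of
the class. More generally, the fraction $R(W,V)$ of indices whose
generalized mutual information tends to $1$ is at least the generalized
mutual information $I(W,V)$ of the original pair.

The second dependence remains. The information set of \cite{source} is a
function of $W$, and the decoder must be handed this set although it is
supposed not to know $W$. Fixing one set for a whole class loses rate in
general \cite{hku}. A receiver could of course learn the channel from a
header or from pilots and then repeat the code construction. We ask
whether the SCD needs any of this. Can one fixed decoder do its own
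freezing, with no knowledge of the channel or of the information set?

There is a natural candidate. Freeze to $0$, and let the decoder declare
$1$ only when its LLR is below $-T$ for a large threshold $T$. With a
matched metric this is easy to analyze, because an LLR of the wrong sign
exceeds $T$ in magnitude with probability at most $e^{-T}$. With a
mismatched metric that bound is lost. Polarization theorems cannot replace
it, as they describe all but $o(N)$ indices, whereas one confident mistake
at one frozen index is already a decoding error. The following example
shows that the difficulty is real.

\begin{example}\label{ex:half}
Let $V$ erase its input with probability $0.5$ and flip it with
probability $0.05$. Let $\cW$ be the line segment from $V$ to the binary
symmetric channel (BSC) with crossover probability $0.11$. This class is
convex and one-sided, and its capacity is $I(V)$. Corollary~\ref{cor:half}
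shows that, with the metric of $V$ and the same threshold at all indices,
the supremum of the rates achievable on every channel of $\cW$ is
$I(V)/2$. This holds even if the threshold is tuned to the channel.
\end{example}

The analyses of mismatched polar decoding in
\cite{itw13,source,boost,alsan16} all give the information set to the
decoder. The universal schemes of \cite{hu,sw} solve a complementary
problem: they change the code so that the encoder need not know the
channel, while the decoder knows it. Blind detection \cite{condo} chooses
among candidate codes, and blind recognition \cite{tu1,tu2} estimates an
unknown information set from a batch of received codewords. Here there is
a single received block, there is no list of candidates, and the metric is
mismatched.

We answer the question for finite-output channels with a common symmetry.
Suppose that the metric is bounded and $I(W,V)\geq0$. The main tool is a
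statement about \emph{every} index: the LLR, signed by the true bit, has
nonnegative mean and sub-Gaussian fluctuations of order at most $\sqrt w$,
where $w$ is the weight of the corresponding row of the generator matrix.
At typical good indices its mean is of order $w$. A threshold between
these two scales achieves the whole rate $R(W,V)$
(Theorem~\ref{thm:blind}). This gives a single decoding map for a
one-sided class (Theorem~\ref{thm:compound}).
Theorem~\ref{thm:dichotomy} determines when the row weight can be ignored.
If $R(W,V)=I(W,V)$, a common threshold of order $\log N$ suffices.
Otherwise the decoder produces wrong LLRs of size nearly $\sqrt N$, and
the best common threshold achieves exactly $R(W,V)/2$.

Section~\ref{sec:pre} fixes the notation and states the results we borrow.
Section~\ref{sec:res} proves the theorems. Section~\ref{sec:dis} treats
code construction and the limits of the analysis.

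\section{Preliminaries}\label{sec:pre}
All channels have the same finite output alphabet $\cY$ and are symmetric
under the same involution $\pi$, that is, $W(y|1)=W(\pi(y)|0)$. We write
$\log$ for the binary logarithm, $[t]_+=\max\{t,0\}$ and
$[t]_-=\max\{-t,0\}$. For the channel $V$ that defines the metric, the
output law $q_V(y)=(V(y|0)+V(y|1))/2$ is assumed positive, and
\begin{equation}
I(W,V)=\sum_{x,y}\frac12W(y|x)\log\frac{V(y|x)}{q_V(y)}.
\end{equation}
This is at most the capacity $I(W)$, with equality when $V=W$.

\begin{definition}\cite{abbe,source}
A class $\cW$ is \emph{one-sided} if the capacity has a unique minimizer
$V$ on the closure of $\cW$, and $I(W,V)\geq I(V)$ for all $W\in\cW$.
\end{definition}

The compound capacity of such a class is $I(V)$. Let
$\ell(y)=\ln(V(y|0)/V(y|1))$. We call $(W,V)$ \emph{admissible} if
$|\ell|\leq M$ for a finite constant $M\geq1$, and $I(W,V)\geq0$.

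The SCD combines LLRs by addition and by the operation $\boxplus$ given by
$\tanh\frac{a\boxplus b}2=\tanh\frac a2\tanh\frac b2$. We will use
\begin{align}
e^{-(a\boxplus b)}&=\frac{e^{-a}+e^{-b}}{1+e^{-a-b}}\leq e^{-a}+e^{-b},
\label{eq:box1}\\
|a\boxplus b|&=|a|\boxplus|b|\leq|a|\tanh(|b|/2),\label{eq:box2}
\end{align}
where the last inequality is the convexity of $\tanh^{-1}$ on $[0,1)$.

Let $N=2^n$, and label the indices $1,\dots,N$ by the words
$s\in\{-,+\}^n$ in lexicographic order. If $s$ has $k(s)$ plus signs, row
$s$ of the generator matrix $G_N$ has weight $w(s)=2^{k(s)}$. Define
$f_s:\mathbb R^N\to\mathbb R$ by $f_\emptyset(l)=l$ and
\begin{equation}
\begin{aligned}
f_{s-}(l,l')&=f_s(l)\boxplus f_s(l'),\\
f_{s+}(l,l')&=f_s(l)+f_s(l').
\end{aligned}
\end{equation}
Suppose that $x=uG_N$ is sent over $W$. By symmetry, the variables
$(-1)^{x_j}\ell(Y_j)$ are i.i.d., with a law that does not depend on $u$.
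Let $L^s$ be the value of $f_s$ at these variables. Since $\boxplus$ is odd
in each argument, the recursion of \cite{arikan} shows that the LLR
computed at index $s$ from correct past decisions is $(-1)^{u_s}L^s$.
We have $|L^s|\leq Mw(s)$, and we put
\begin{align}
m_j(s)&=\E\tanh^j(L^s/2),\\
I(s)&=I(W^s,V^s)=1-\E\log(1+e^{-L^s}).
\end{align}
Here $W^s$ and $V^s$ are the synthetic channels. Note that
\begin{equation}\label{eq:neg}
\E[L^s]_-\leq(1-I(s))\ln2\leq\ln2+\E[L^s]_-.
\end{equation}

\begin{definition}
The \emph{threshold decoder} with thresholds $T_s\geq0$ runs the SCD
recursion with the metric $\ell$ and its own past decisions. At every
index $s$ it sets $\hat u_s=1$ if the LLR is below $-T_s$, and
$\hat u_s=0$ otherwise.
\end{definition}

This decoder uses $O(N\log N)$ real operations. It outputs $\hat u=u$ if
and only if, for all $s$,
\begin{equation}\label{eq:success}
L^s\geq-T_s\ \text{ if }u_s=0,\qquad L^s>T_s\ \text{ if }u_s=1.
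\end{equation}

The symbols $\Prob$ and $\E$ refer to the channel noise. The symbol $\Pr$
and the abbreviation a.s.\ refer to an infinite sequence of independent
fair signs. We write $k_n,w_n,L_n,I_n$ for the quantities attached to its
first $n$ signs. Thus $k_n=n/2+o(n)$ a.s.

\begin{proposition}\cite{itw13}, \cite[Props.~1 and 4]{source}
\label{prop:alsan}
For an admissible pair, $1-I_n$ is a nonnegative martingale, so $I_n$ has
a finite limit $I_\infty$ a.s. The process
$D_n=\E\sqrt{|\tanh(L_n/2)|}$ converges a.s.\ to $0$ or $1$.
\end{proposition}

The information sets of \cite{source} are
$\mathcal A_N^\epsilon=\{s:I(s)\geq1-\epsilon\}$, and the associated rate
is
\begin{equation}
R(W,V)=\Pr[I_\infty=1].
\end{equation}
We also need a concentration inequality and two limit theorems.

\begin{proposition}\cite[Thm.~6.7]{blm}\label{prop:blm}
Let $Z$ be a function of independent variables, and let $Z_j$ be its
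infimum over the $j$th variable with the others fixed. If
$\sum_j(Z-Z_j)^2\leq\nu$ always holds, then
$\Prob[Z-\E Z\geq t]\leq e^{-t^2/(2\nu)}$ for $t>0$.
\end{proposition}

\begin{proposition}\cite[Ch.~3]{durrett}, \cite{stone}\label{prop:limit}
Let $S_K$ be a sum of $K$ independent copies of a finitely supported
variable $X$ with variance $\sigma^2>0$.

(a) (Berry--Esseen.) If $|X|\leq b$, the distribution function of $S_K$ is
uniformly within $O(b/(\sigma\sqrt K))$ of that of the Gaussian with the
same mean and variance. The implied constant is absolute.

(b) (Local limit theorem.) Let $\E X=0$. If the support of $X$ lies in a
translate of $h\mathbb Z$, with $h>0$ maximal, let $d$ be a positive
integer multiple of $h$. If there is no such $h$, let $d>0$ be arbitrary.
Then, uniformly in $t$ as $K\to\infty$,
\[
\sigma\sqrt{2\pi K}\,\Prob[t<S_K\leq t+d]
=d\,e^{-t^2/(2K\sigma^2)}+o(1).
\]
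\end{proposition}

\section{Results}\label{sec:res}
In the lemmas and in Proposition~\ref{prop:growth}, the pair $(W,V)$ is
admissible. We begin with two facts that hold at every index. The first
uses the multiplicativity of the moments $m_j$ under $\boxplus$, which is
familiar from density evolution \cite{mct}.

\begin{lemma}\label{lem:mean}
For every word $s$, we have $\E L^s\geq0$.
\end{lemma}
\begin{IEEEproof}
For the empty word, Jensen's inequality gives
$0\leq I(W,V)\leq1-\log(1+e^{-\E L^\emptyset})$. A plus step doubles the
mean. For a minus step, expanding $\tanh^{-1}$ gives
\begin{equation}\label{eq:series}
\E L^{s-}=2\sum_{j\text{ odd}}\frac{m_j(s-)}{j}
=2\sum_{j\text{ odd}}\frac{m_j(s)^2}{j},
\end{equation}
which is nonnegative.
\end{IEEEproof}

Although $L^s$ depends on all $N$ outputs, it fluctuates no more than a
sum of $O(w(s))$ bounded terms.

\begin{lemma}\label{lem:conc}
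Let $v=2Me^{2M}$. For every word $s$, every $t>0$ and either sign,
\begin{equation}
\Prob\big[\pm(L^s-\E L^s)\geq t\sqrt{w(s)}\,\big]\leq e^{-t^2/(2v)}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $\xi=|\tanh(a/2)|$ and $\eta=|\tanh(b/2)|$. The absolute values of the
two partial derivatives of $a\boxplus b$ add up to
\[
\frac{\eta(1-\xi^2)+\xi(1-\eta^2)}{1-\xi^2\eta^2}
=\frac{\xi+\eta}{1+\xi\eta}\leq1.
\]
By induction on the length of $s$, at every point
\begin{equation}\label{eq:grad}
\max_j|\partial_jf_s|\leq1,\qquad\sum_j|\partial_jf_s|\leq w(s).
\end{equation}

We now pass from derivatives to finite differences. By \eqref{eq:box1},
both $e^{a\boxplus b}$ and $e^{a+b}$ are fractional linear functions of
$e^a$ with nonnegative coefficients. Each variable occurs once in $f_s$.
Hence, with all variables but $l_j$ fixed,
\[
f_s=\ln\frac{\alpha_1e^{l_j}+\alpha_2}{\alpha_3e^{l_j}+\alpha_4}
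\]
for some $\alpha_1,\dots,\alpha_4\geq0$, and
\[
\partial_jf_s=\frac{(\alpha_1\alpha_4-\alpha_2\alpha_3)\,e^{l_j}}
{(\alpha_1e^{l_j}+\alpha_2)(\alpha_3e^{l_j}+\alpha_4)}.
\]
Either this vanishes for all $l_j$, or its logarithmic derivative in $l_j$
lies in $[-1,1]$. So, for $l\in[-M,M]^N$, moving $l_j$ within $[-M,M]$
changes $f_s$ by at most $e^{2M}|\partial_jf_s(l)|$. By \eqref{eq:grad},
the change is also at most $2M$. The squares of the largest possible
changes therefore add up to at most
$2Me^{2M}\sum_j|\partial_jf_s(l)|\leq vw(s)$. Apply
Proposition~\ref{prop:blm} to $f_s$ and to $-f_s$.
\end{IEEEproof}

Define the normalized mean $\gamma(s)=\E L^s/w(s)\geq0$. There is a
constant $c=c(M)$ such that
\begin{equation}\label{eq:drift}
\gamma(s+)=\gamma(s),\qquad|\gamma(s-)-\gamma(s)|\leq c/\sqrt{w(s)}.
\end{equation}
To see this, let $m=\E L^s\geq0$. The operation $\boxplus$ is
$1$-Lipschitz in each argument, and
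$m\boxplus m=\ln\cosh m\in[m-\ln2,m]$. Thus
$|\E L^{s-}-m|\leq2\E|L^s-m|+\ln2$, while Lemma~\ref{lem:conc} gives
$\E|L^s-m|\leq\sqrt{2\pi vw(s)}$. Summing \eqref{eq:drift} along the random
sequence shows that $\gamma_n$ has a limit $\gamma_\infty$, and
\begin{equation}\label{eq:speed}
|\gamma_n-\gamma_\infty|\leq c\sum_{j\geq n}w_j^{-1/2}=2^{-n/4+o(n)}
\quad\text{a.s.}
\end{equation}

The next proposition identifies the good indices of \cite{source} as those
where the mean grows like the row weight. The assertion
$I_\infty\in\{0,1\}$ is stated in \cite[Thm.~1]{source}, and
\eqref{eq:fatou} appears in \cite{boost}. We rederive both along the way.

\begin{proposition}\label{prop:growth}
Almost surely, one of the following holds:

(a) $\gamma_\infty>0$ and $I_\infty=1$;

(b) $\E|L_n|\to0$, $\gamma_\infty=0$ and $I_\infty=0$.

\noindent Consequently $R(W,V)=\Pr[\gamma_\infty>0]$, and for every $n$
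\begin{equation}\label{eq:fatou}
R(W,V)\geq2^{-n}\sum_{s\in\{-,+\}^n}[I(s)]_+\geq I(W,V).
\end{equation}
\end{proposition}
\begin{IEEEproof}
Suppose that $D_n\to0$. By \eqref{eq:box2}, a minus step multiplies
$\E|L_n|$ by at most $D_n$. A plus step multiplies it by at most $2$.
Asymptotically half of the steps are minus steps, so $\E|L_n|\to0$, which
gives (b).

If $\gamma_\infty>0$, Lemma~\ref{lem:conc} gives
$\Prob[L_n\leq\gamma_nw_n/2]\leq e^{-\gamma_n^2w_n/(8v)}$. Together with
$|L_n|\leq Mw_n$, this implies $I_n\to1$. By
Proposition~\ref{prop:alsan}, it remains to show that $D_n\to1$ implies
$\gamma_\infty>0$ a.s.

Assume $D_n\to1$, so that $|L_n|\to\infty$ in probability. Since $I_n$
converges, \eqref{eq:neg} shows that $\kappa=\sup_n\E[L_n]_-$ is finite.
Hence $L_n\to+\infty$ in probability, and
\[
z_n(\theta):=\E e^{-\theta[L_n]_+}\to0\quad\text{for each }\theta\in(0,1].
\]
For such $\theta$ and $\theta'=2\theta/3$, we have
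\begin{align}
z_{n+1}(\theta)&\leq2z_n(\theta)&&\text{(minus step)},\label{eq:zm}\\
z_{n+1}(\theta')&\leq z_n(\theta)^{4/3}+2\kappa\theta'
&&\text{(plus step)}.\label{eq:zp}
\end{align}
The first follows from \eqref{eq:box1} and the subadditivity of
$t\mapsto\min\{1,t\}^\theta$. For the second, the function
$t\mapsto e^{-\theta'[t]_+}$ is $\theta'$-Lipschitz, so
\[
e^{-\theta'[a+b]_+}\leq e^{-\theta'[a]_+}e^{-\theta'[b]_+}
+\theta'([a]_-+[b]_-),
\]
and $z_n(\theta')\leq z_n(\theta)^{2/3}$ by Jensen's inequality.

Let $\Pi_{j,m}$ be the product, over steps $j+1,\dots,m$, of a factor $2$
for each minus and a factor $1/8$ for each plus. Put
\[
Q_n=\sup_{m\geq n}\sum_{j=n}^m(2/3)^{k_j-k_n}\,\Pi_{j,m}\geq1.
\]
Almost surely, uniformly in $j\leq m$, we have
$\Pi_{j,m}=2^{-(m-j)+o(m)}$ and $(2/3)^{k_j}\leq2^{-j/4+o(m)}$. Hence
$Q_0<\infty$ a.s. The $Q_n$ all have the same law, so
$\Pr[Q_n\leq q\text{ infinitely often}]\geq\Pr[Q_0\leq q]$ for every $q$.
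Therefore $Q=1+\liminf_nQ_n$ is finite a.s.

Choose $\theta\in(0,1]$ with $2\kappa\theta Q\leq2^{-9}$. Then choose $n$
with $Q_n\leq Q$ and $z_n(\theta)Q\leq2^{-9}$. For $m\geq n$, let
$\theta_m=\theta(2/3)^{k_m-k_n}$. Since $z^{4/3}\leq z/8$ when
$z\leq2^{-9}$, induction on $m$ using \eqref{eq:zm} and \eqref{eq:zp} gives
\[
z_m(\theta_m)\leq z_n(\theta)\Pi_{n,m}
+2\kappa\sum_{j=n+1}^m\theta_j\Pi_{j,m}\leq2^{-9}.
\]
By Jensen's inequality $\E[L_m]_+\geq1/\theta_m$, and so
\[
\E L_m\geq1/\theta_m-\kappa=(3/2)^{m/2+o(m)}.
\]
If $\gamma_\infty$ were $0$, then \eqref{eq:speed} would give
$\E L_m\leq(\sqrt2)^{m/2+o(m)}$. As $3/2>\sqrt2$, we conclude that
$\gamma_\infty>0$.

Finally, Fatou's lemma for the martingale $1-I_n$ shows that, given the
prefix $s$, the event $I_\infty=1$ has probability at least $I(s)$, and
hence at least $[I(s)]_+$. Averaging over $s$ gives \eqref{eq:fatou}.
\end{IEEEproof}

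We turn to LLRs of the wrong sign. When $V=W$, we have $m_1(s)=m_2(s)$ for
all $s$. This suggests the following notion.

\begin{definition}
An admissible pair is \emph{overconfident} if $|m_1(s)|<m_2(s)$ for at
least one word $s$, possibly the empty word.
\end{definition}

\begin{lemma}\label{lem:cautious}
If the pair is not overconfident, then $\E e^{-\theta_0L^s}\leq1$ for every
word $s$, where $\theta_0=1/(24M)$.
\end{lemma}
\begin{IEEEproof}
Suppose that $X=L^s$ has $\E e^{-\theta_0X}>1$. Since $\E X\geq0$, the
variable $X$ is not constant. For $K$ a power of two, a sum $S_K$ of $K$
independent copies of $X$ is the LLR of the word $s$ followed by $\log K$
plus signs. We show that this word has $|m_1|<m_2$ for large $K$.

If $\E X=0$, the central limit theorem gives $m_1\to0$ and $m_2\to1$. So
assume $\E X>0$. Then $m_1\to1$, and it suffices to show $\E g(S_K)<0$,
where $g(t)=\tanh(t/2)-\tanh^2(t/2)$.

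The function $\phi(\theta)=\E e^{-\theta X}$ has $\phi(0)=1$, $\phi'(0)<0$
and $\phi(\theta_0)>1$. It therefore has a stationary point
$\theta\in(0,\theta_0)$. Under the law tilted by
$e^{-\theta X}/\phi(\theta)$, the variable $X$ has mean zero and some
variance $\sigma^2>0$. Writing $\tilde\E$ for the tilted expectation,
\[
\E g(S_K)=\phi(\theta)^K\,\tilde\E\big[e^{\theta S_K}g(S_K)\big].
\]

Changing one argument changes $f_s$ by at most $2M$, so the support of $X$
contains two distinct points within distance $2M$. If the span $h$ of
Proposition~\ref{prop:limit}(b) exists, it is thus at most $2M$. In either
case we may apply that result with some $d\in[2,4M]$, and then
$\theta d\leq1/6$.

We have $g(t)\leq2e^{-t}$ for $t>0$, $g(t)\leq0$ for $t\leq0$, and
$g(t)\leq-1$ for $t\leq-2$. On the interval $(id,(i+1)d]$ it follows that
$e^{\theta t}g(t)\leq b_i$, where
\[
b_i=\begin{cases}2e^{-i},&i\geq0,\\0,&i=-1,\\
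-e^{\theta id},&i\leq-2.\end{cases}
\]
The tilted probabilities of these intervals, multiplied by
$\sigma\sqrt{2\pi K}/d$, are uniformly bounded, and each tends to $1$. By
dominated convergence,
\begin{multline*}
\limsup_K\frac{\sigma\sqrt{2\pi K}}{d}\,
\tilde\E\big[e^{\theta S_K}g(S_K)\big]\leq\sum_ib_i\\
=\frac2{1-e^{-1}}-\frac{e^{-2\theta d}}{1-e^{-\theta d}}
\leq3.2-\frac{1-2\theta d}{\theta d}<0.
\end{multline*}
Hence the pair is overconfident.
\end{IEEEproof}

In the opposite direction, the polar transforms amplify overconfidence at
one word, however slight, almost up to the limit set by
Lemma~\ref{lem:conc}. Let
\begin{equation}
\Xi_N=\max_{s\in\{-,+\}^n}[L^s]_-
\end{equation}
be the size of the largest wrong LLR in a genie-aided pass.

\begin{lemma}\label{lem:over}
If the pair is overconfident, then $I(s)<0$ for some word $s$, and there is
a constant $C=C(W,V)$ such that $\Prob[\Xi_N>\sqrt N/n^C]\to1$.
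\end{lemma}
\begin{IEEEproof}
Fix a word $s_0$ whose moments $m_j=m_j(s_0)$ satisfy $|m_1|<m_2$. For
large $n$ we extend $s_0$ in four stages, and call the resulting LLRs
$X_1,\dots,X_4$. Their means are nonnegative by Lemma~\ref{lem:mean}.
Implied constants depend on $W$, $V$ and $s_0$.

\emph{Stage 1 makes the mean much smaller than the variance.}
Choose $\lambda\in(0,1)$ that bounds both $|m_1|/m_2$ and all values of
$|\tanh(L^{s_0}/2)|$. Then $|m_j|\leq m_2\lambda^{j-2}$ for $j\geq3$. Let
$B=O(\log n)$ be the least power of two with $\lambda^B\leq n^{-4}$, and
append $\log B$ minus signs. Then $|X_1|\leq1$, and
\[
\E X_1=2\sum_{j\text{ odd}}\frac{m_j^B}j=O(n^{-4}m_2^B),\qquad
\E X_1^2\geq4m_2^B.
\]
So the variance of $X_1$ satisfies $\sigma_1^2\geq m_2^B\geq n^{-O(1)}$,
and $\E X_1=O(n^{-4}\sigma_1^2)$.

\emph{Stage 2 makes the LLR large and nearly symmetric.}
Let $K=n^{O(1)}$ be the power of two with $n^4\leq K\sigma_1^2<2n^4$, and
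append $\log K$ plus signs. Then $|X_2|\leq K$ and $\E X_2=O(1)$. By
Proposition~\ref{prop:limit}(a), the distribution function of $X_2$ is
within $O(n^{-2})$ of that of a centered Gaussian of variance
$K\sigma_1^2$. In particular $\E[X_2]_-\to\infty$, so this word has $I<0$
for large $n$, by \eqref{eq:neg}. Moreover,
\[
\Prob[|X_2|\leq\sqrt n\,]=O(n^{-3/2}).
\]
For odd $j$, the function $\tanh^j(t/2)$ is odd and has total variation
$2$. Hence the moments $m_j'=\E\tanh^j(X_2/2)$ satisfy
$|m_j'|=O(n^{-2})\leq1/4$, uniformly over odd $j$.

\emph{Stage 3 makes the mean exponentially small.}
Let $B'$ be the power of two in $[n,2n)$, and append $\log B'$ minus signs.
Then $|X_3|\leq K$. With probability $1-O(n^{-1/2})$, all $B'$ copies of
$X_2$ exceed $\sqrt n$ in magnitude. On this event
$|X_3|\geq\sqrt n-\ln B'$, by \eqref{eq:box1} and \eqref{eq:box2}. Applying
\eqref{eq:series} to $X_2$ gives $2\sum_{j\text{ odd}}(m_j')^2/j\leq K$, so
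\[
\E X_3=2\sum_{j\text{ odd}}\frac{(m_j')^{B'}}j\leq4^{2-B'}K
\leq\frac{16K}{N^2}.
\]
Thus $X_3$ has variance at least $1$.

\emph{Stage 4 accumulates noise.}
The word now has length $O(\log n)$. Append plus signs until its length is
$n-\log B'$. Then $X_4$ is a sum of $K'$ independent copies of $X_3$, where
$N/n^{O(1)}\leq K'\leq N$. Its mean tends to zero and its variance is at
least $K'$. Since $K/\sqrt{K'}\to0$, Proposition~\ref{prop:limit}(a) gives
\[
\Prob[X_4<-\sqrt{K'}/n]\to1/2.
\]

A block of length $N$ contains $B'$ independent copies of $X_4$. With
probability tending to one, at least one of them is below $-\sqrt{K'}/n$.
The last $\log B'$ steps turn these copies into $B'$ of the values $L^s$.
They preserve the sum of $\psi(t)=\ln(1+e^{-t})$, because \eqref{eq:box1}
gives
\[
\psi(a\boxplus b)+\psi(a+b)=\psi(a)+\psi(b).
\]
Since $[t]_-\leq\psi(t)\leq[t]_-+\ln2$, we obtain
$\Xi_N\geq\sqrt{K'}/(nB')-\ln2$ with probability tending to one.
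\end{IEEEproof}

We can now prove the main results. The thresholds in the first theorem
depend on neither $W$ nor $V$.

\begin{theorem}\label{thm:blind}
Let $(W,V)$ be admissible and $0<\beta<1/2$. Put
\begin{equation}\label{eq:T}
T_s=\tau\sqrt{w(s)},\qquad\tau=nN^{\beta/2},
\end{equation}
and $\cG_N(W,V)=\{s\in\{-,+\}^n:\E L^s\geq2T_s\}$. The threshold decoder
recovers every vector $u$ supported on $\cG_N(W,V)$ with error probability
at most $Ne^{-\tau^2/(2v)}$. This is at most $2^{-N^\beta}$ once $N$
exceeds a constant depending on $M$. Moreover,
\[
|\cG_N(W,V)|/N\to R(W,V)\geq I(W,V),
\]
and for fixed $\epsilon\in(0,1)$ the sets $\cG_N(W,V)$ and
$\mathcal A_N^\epsilon$ differ in $o(N)$ indices.
\end{theorem}
\begin{IEEEproof}
A violation of \eqref{eq:success} at $s$ implies $L^s-\E L^s\leq-T_s$.
This follows from Lemma~\ref{lem:mean} when $u_s=0$, and from the
definition of $\cG_N$ when $u_s=1$. Lemma~\ref{lem:conc} and the union
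bound give the error estimate.

In case (a) of Proposition~\ref{prop:growth}, we have
$\E L_n/\sqrt{w_n}=\gamma_n\sqrt{w_n}=N^{1/4+o(1)}$, which eventually
exceeds $2\tau$. In case (b), $\E L_n\to0$. So the indicator that the
random word lies in $\cG_N$ converges a.s.\ to $I_\infty$. The same is
true of $\mathcal A_N^\epsilon$. Bounded convergence and \eqref{eq:fatou}
give the remaining claims.
\end{IEEEproof}

To deliver a message, the receiver must also locate it within $\hat u$. A
vanishing fraction of frozen ones is enough for this.

\begin{theorem}\label{thm:compound}
Let $\cW$ be a one-sided class of finite-output B-DMCs, symmetric under a
common involution, with minimizer $V$. Let $0<r<I(V)$ and $0<\beta<1/2$.
For all large $N=2^n$ there is a single map
$\cY^N\to\{0,1\}^{\lfloor Nr\rfloor}$, consisting of one threshold decoder
and a linear-time read-out, with the following property. For every
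$W\in\cW$, some choice of information set and frozen values at the encoder
makes this map return each message with error probability at most
$2^{-N^\beta}$.
\end{theorem}
\begin{IEEEproof}
The metric of $V$ may be unbounded, so we use that of
$V'(y|x)=(1-\eta)V(y|x)+\eta V(y|x\oplus1)$, which is bounded for
$0<\eta<1/2$. Since $q_{V'}=q_V$, we have
$I(W,V')\geq I(W,V)+\log(1-\eta)$. For small $\eta$, one-sidedness gives
$I(W,V')\geq r'$ on $\cW$ for some $r'>r$. By continuity this also holds
on the closure of $\cW$. We use the thresholds \eqref{eq:T}.

Let $p=\lceil\sqrt n\,\rceil$. Divide the words into groups of size $2^p$
according to their first $n-p$ signs. Call a group \emph{usable} for $W$
if it is contained in $\cG_N(W,V')$. We claim that for all large $N$ and
all $W\in\cW$, the fraction of usable groups is at least $(r+r')/2$.

Otherwise, by compactness, the claim fails along lengths $n_j\to\infty$
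and channels $U_j\in\cW$ that converge to some channel $U$. Fix a sign
sequence with $k_n/n\to1/2$. Each $\gamma_n$ is a polynomial in the
transition probabilities of the true channel, and the bound
\eqref{eq:speed} is uniform over the closure of $\cW$. Hence, with $n=n_j$,
the value of $\gamma_{n-p}$ for $U_j$ tends to the value of
$\gamma_\infty$ for $U$. By \eqref{eq:drift}, every word $s$ in the group
selected by the sign sequence has
\[
\gamma(s)\geq\gamma_{n-p}-cp/\sqrt{w_{n-p}},\quad
w(s)\geq w_{n-p}=N^{1/2+o(1)}.
\]
If $\gamma_\infty>0$ for $U$, this group is therefore usable for $U_j$ for
all large $j$. By Fatou's lemma, the lower limit of the usable fractions
is at least $R(U,V')\geq r'$. This contradiction proves the claim.

The encoder freezes the first bit of each usable group to $1$. It places
the message in the first $\lfloor Nr\rfloor$ other positions of the usable
groups, and freezes all remaining bits to $0$. There is enough room because
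$2^{-p}\to0$. The receiver runs the threshold decoder, keeps the groups
whose first bit is $1$, and reads the first $\lfloor Nr\rfloor$ of their
other bits, padding with zeros if there are too few. The message is correct
whenever $\hat u=u$, so Theorem~\ref{thm:blind} applies.
\end{IEEEproof}

Finally, we determine when the thresholds can ignore the row weight. Let
$R_{\mathrm c}(W,V)$ be the supremum of the rates $r$ with the following
property. There are thresholds $T^{(N)}\geq0$ and sets
$\mathcal U_N\subseteq\{0,1\}^N$, with $|\mathcal U_N|\geq2^{Nr}$ for large
$N$, such that the decoder with $T_s=T^{(N)}$ for all $s$ satisfies
$\max_{u\in\mathcal U_N}\Prob[\hat u\neq u]\to0$. Both the thresholds and
the sets may depend on $W$, and the sets need not be linear.

\begin{theorem}\label{thm:dichotomy}
Let $(W,V)$ be admissible.

(i) If $R(W,V)=I(W,V)$, then the pair is not overconfident,
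$\Prob[\Xi_N<24Mn]\to1$, and $R_{\mathrm c}(W,V)\geq R(W,V)$.

(ii) If $R(W,V)>I(W,V)$, then the pair is overconfident,
$\Prob[\sqrt N/n^C<\Xi_N<n\sqrt N\,]\to1$ for some $C=C(W,V)$, and
\[
R_{\mathrm c}(W,V)=\tfrac12R(W,V).
\]
\end{theorem}
\begin{IEEEproof}
Write $R=R(W,V)$. First suppose that the pair is not overconfident.
Lemma~\ref{lem:cautious} gives $\Prob[L^s\leq-t]\leq e^{-t/(24M)}$ for all
$s$ and $t\geq0$. By \eqref{eq:neg}, the martingale $I_n$ is then bounded.
Its limit therefore has mean $I(W,V)$, that is, $R=I(W,V)$. Also
$\Prob[\Xi_N\geq24Mn]\leq2^ne^{-n}\to0$. Take $T^{(N)}=24Mn$ and all
vectors supported on $\cG_N$, with $\beta=1/4$. For large $N$ this
threshold is below those in \eqref{eq:T}. By Lemma~\ref{lem:conc}, with
probability tending to one, $L^s>T^{(N)}$ for all $s\in\cG_N$. Now
\eqref{eq:success} gives $R_{\mathrm c}\geq R$.

Next suppose that the pair is overconfident. By Lemma~\ref{lem:over}, some
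$I(s)$ is negative. The second inequality of \eqref{eq:fatou} is then
strict for some $n$, so $R>I(W,V)$. Cases (i) and (ii) thus correspond
exactly to the absence and the presence of overconfidence. The lower bound
on $\Xi_N$ is Lemma~\ref{lem:over}. The upper bound follows from
Lemmas~\ref{lem:mean} and~\ref{lem:conc} and the union bound, since
$w(s)\leq N$.

To compute $R_{\mathrm c}$ we use, as in \cite{hmtu}, the asymptotic
independence of the row weight and the outcome of polarization. For either
sign,
\begin{equation}\label{eq:mix}
\Pr\big[\gamma_\infty>0,\ k_n\geq n/2\pm n^{1/4}\big]\to R/2.
\end{equation}
Indeed, given any fixed prefix, the event $k_n\geq n/2\pm n^{1/4}$ has
probability tending to $1/2$ by the central limit theorem. The event
$\gamma_\infty>0$ can be approximated in probability by events that depend
on finitely many signs, and \eqref{eq:mix} follows.

For achievability, take $T^{(N)}=n\sqrt N$ and all vectors supported on
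$\{s:\E L^s\geq2n\sqrt N\}$. As in Theorem~\ref{thm:blind}, the error
probability is at most $Ne^{-n^2/(2v)}\to0$. The random word lies in this
set if $k_n\geq n/2+n^{1/4}$ and $\gamma_n\geq2n2^{-n^{1/4}}$. The last
condition holds eventually when $\gamma_\infty>0$. By \eqref{eq:mix}, the
set has at least $N(R/2-o(1))$ elements.

For the converse, suppose that every $u$ in a nonempty set $\mathcal U_N$
has error probability at most $1/2$. The event $\Xi_N>T^{(N)}$ violates
\eqref{eq:success} whatever $u$ is. Hence $T^{(N)}\geq\sqrt N/n^C\geq1$ for
large $N$. If $u_s=1$ for some $u\in\mathcal U_N$, then
$\Prob[L^s>T^{(N)}]\geq1/2$. This forces $\E|L^s|\geq1/2$. It also forces
$Mw(s)>T^{(N)}$, and so $k(s)\geq n/2-n^{1/4}$ for large $N$. By
Proposition~\ref{prop:growth} and \eqref{eq:mix}, at most $N(R/2+o(1))$
words have both properties. Therefore
$|\mathcal U_N|\leq2^{N(R/2+o(1))}$.
\end{IEEEproof}

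\begin{corollary}\label{cor:half}
The class $\cW$ of Example~\ref{ex:half} is one-sided with minimizer $V$,
and $\inf_{W\in\cW}R_{\mathrm c}(W,V)=I(V)/2$.
\end{corollary}
\begin{IEEEproof}
Write $U_t=(1-t)V+tU_1$, where $U_1$ is the BSC. We have $I(V)<0.27$ and
$I(U_1,V)=0.89\log1.8+0.11\log0.2>0.49$. By linearity,
$I(U_t)\geq I(U_t,V)>I(V)$ for $t>0$, which proves one-sidedness.
Theorem~\ref{thm:dichotomy} and \eqref{eq:fatou} give
$R_{\mathrm c}\geq I(V)/2$ on $\cW$.

For the empty word, $m_1>0$ and $m_1-m_2=-0.016\,t$. So $(U_t,V)$ is
overconfident for every $t>0$. Theorem~\ref{thm:blind} shows that
$R(U_t,V)$ is an achievable rate, so it is at most $I(U_t)$. Hence
$R_{\mathrm c}(U_t,V)\leq I(U_t)/2$, which tends to $I(V)/2$ as $t\to0$.
\end{IEEEproof}

\section{Discussions}\label{sec:dis}
The encoder still has to find its information set. The Monte Carlo method
proposed in \cite{source} averages over multiple transmissions. For an
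admissible pair, one transmission is asymptotically enough. From one block
with known input, the receiver computes all the $L^s$ in $O(N\log N)$
operations and feeds back $\hat\cG_N=\{s:L^s\geq3T_s\}$, with $T_s$ as in
\eqref{eq:T}. By Lemma~\ref{lem:conc}, except with probability at most
$2Ne^{-\tau^2/(2v)}$,
\[
\{s:\E L^s\geq4T_s\}\subseteq\hat\cG_N\subseteq\cG_N(W,V).
\]
The proof of Theorem~\ref{thm:blind} shows that both outer sets have
density tending to $R(W,V)$. The encoder may then change its rate, or move
its data anywhere within $\hat\cG_N$, and the same decoder still recovers
$u$.

The common symmetry can be dropped if the two ends share a uniformly random
binary sequence that is added to the codeword. The channel whose output is
the pair of the received symbol and the shared bit is symmetric under
flipping that bit, and $I(W,V)$ is unchanged. Capacity is then replaced by
symmetric capacity.

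The results have two limitations. First, Theorem~\ref{thm:blind} attains the
rate of the information sets of \cite{source}, which can be smaller than
the best rate of an SCD that is told the information set. For example, over
a noiseless channel, the SCD with the metric of a BSC with crossover
probability $0.4$ decodes at rate $1$. Here all $L^s$ are nonnegative, so
the pair is not overconfident and $R(W,V)=I(W,V)=\log1.2$.

Second, overconfidence has a finite witness, but we know no finite test for
its absence. It is absent when $V=W$, and when the metric never has the
wrong sign. It is present for every admissible pair of BSCs in which the
decoder underestimates a crossover probability below $1/2$. A single-letter
description of the pairs in Theorem~\ref{thm:dichotomy}(i) remains open.

\end{document}
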